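\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp PAC-Bayesian Bounds for Hostile Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For dependent and heavy-tailed observations, the PAC-Bayesian bound of Alquier and
Guedj multiplies the rate of convergence by a power of $1/\delta$ and by a power of an
$f$-divergence. We break up this product under strong mixing at any polynomial rate and a
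moment of any order $s>1$. Long memory and infinite variance are allowed, and neither
stationarity nor an envelope of the losses is required. For general losses, the Gaussian part
of the generalization gap costs only the Kullback-Leibler divergence plus $\log(2/\delta)$.
For nonnegative losses, the risk is bounded through a divergence of order $1+C/\log n$,
whatever $s$, and the polynomial confidence term involves neither the divergence nor the tail
exponent. We give a matching example for each term and show that the order $1+C/\log n$ is
necessary. Oracle inequalities follow, with an exponent that does not depend on the dimension.
\end{abstract}

\section{Introduction}

PAC-Bayesian theory began with \citet{STW} and \citet{McA}. For independent observations and
bounded losses, it compares the risk and the empirical risk of a distribution $\rho$ on
predictors at a price $\K(\rho,\pi)+\log(1/\delta)$, where $\K$ is the Kullback-Leibler
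divergence, $\pi$ a prior and $1-\delta$ the confidence level \citep[see][]{Cat}. Building on
\citet{Beg}, \citet{AG} obtained a bound for data that are both dependent and heavy-tailed,
which they called hostile. Its price is at least exponential in $\K(\rho,\pi)+\log(1/\delta)$.
\medskip

Three lines of work bear on whether this price is necessary.
\begin{itemize}
\item The change of measure was extended to other divergences by \citet{OH}, \citet{PG} and,
more recently, \citet{Zha}. \citet{Mom} bound the expected gap under moments of low order.
\item For independent data and martingales, Kullback-Leibler bounds survive heavy tails, if
one modifies the empirical risk, adds an empirical variance, or considers one-sided deviations
of a nonnegative loss \citep{Hol,HG,Rod}.
\item For dependent data, such bounds are known under $\beta$-mixing \citep{Ral}, under an
almost sure control of conditional expectations \citep{Abe}, and for regenerative processes
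\citep{BA}. These assumptions allow a reduction to independent variables or to martingales.
\end{itemize}
The time series of \citet{AG} are described by $\alpha$-mixing coefficients, which provide no
such reduction for many predictors at once. For a single predictor, the reference result is
the Fuk-Nagaev inequality of \citet[Chapter~6]{Rio}, where the exponent $\kappa$ below already
appears. Recent work on uniform deviations under $\alpha$-mixing includes median-of-means
estimators \citep{LT} and maximal inequalities for geometric rates \citep{EP}. We know of no
earlier PAC-Bayesian bound that removes the exponential price under polynomial
$\alpha$-mixing. This paper provides one.
\medskip

Let $Z_1,\dots,Z_n$ be observations with an arbitrary joint law. The loss $\ell_i(\theta)$ is
a measurable function of $(Z_i,\theta)$, and the $\sigma$-algebra of the parameter space
$\Theta$ is countably generated. Put
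$$
r_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad R(\theta)=\E[r_n(\theta)].
$$
For two $\sigma$-algebras, $\alpha(\mathcal F,\mathcal G)$ is the supremum of
$|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\mathcal F$, $B\in\mathcal G$. We write $\alpha(k)$ for
the maximum over $j$ of the coefficient between $(Z_i)_{i\le j}$ and $(Z_i)_{i\ge j+k}$.
The bound involves the following quantities.

\begin{dfn}
Fix $a>0$ and $s>1$, and put
$$
\kappa=\frac{s(a+1)}{a+s},\qquad \nu=\min(\kappa,2),\qquad \gamma=1-\frac1\nu .
$$
Let $T\in\{1,\dots,n\}$ satisfy $\alpha(k)\le(T/k)^a$ for $1\le k<n$, and call $N=n/T$ the
effective sample size. Let $\sigma:\Theta\to(0,\infty)$ be measurable with
$\E|\ell_i(\theta)|^s\le\sigma(\theta)^s$ for all $i,\theta$, and put
$$
\bar\sigma=\Bigl(\int\sigma^s\dd\pi\Bigr)^{1/s},\qquad
\sigma_\rho=\Bigl(\int\sigma^\nu\dd\rho\Bigr)^{1/\nu}.
$$
\end{dfn}
The value $T=n$ is always admissible, and $T$ can be kept bounded when
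$\alpha(k)=O(k^{-a})$. We have $1<\kappa<\min(s,a+1)$. Moreover $\kappa>2$ if and only if
$1/a+2/s<1$, the usual condition for summable covariances.

\begin{dfn}
For $p>1$ and $\rho\ll\pi$, let
$$
D_{\phi_p-1}(\rho,\pi)=\int\Bigl(\frac{{\rm d}\rho}{{\rm d}\pi}\Bigr)^p\dd\pi-1,\qquad
\K_p(\rho,\pi)=\frac{D_{\phi_p-1}(\rho,\pi)}{p-1}.
$$
Both are infinite if $\rho\not\ll\pi$. The second is the Tsallis divergence of order $p$.
\end{dfn}
With $q=p/(p-1)$ and $\mathcal M_{q,n}=\int\E|r_n-R|^q\dd\pi$, Theorem~1 of \citet{AG} says
that, with probability at least $1-\delta$, every $\rho$ satisfies
\begin{equation}\label{eq-AG}
\Bigl|\int R\dd\rho-\int r_n\dd\rho\Bigr|\le
\Bigl(\frac{\mathcal M_{q,n}}{\delta}\Bigr)^{1/q}\bigl(D_{\phi_p-1}(\rho,\pi)+1\bigr)^{1/p}.
\end{equation}

\begin{thm}\label{main}
Assume $\kappa\ne2$. There is a constant $C$, depending only on $a$ and $s$, such that the
following statements hold for every prior $\pi$ and every $\delta\in(0,1)$.

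{\rm(i)} Let $p=s/(s-1)$. With probability at least $1-\delta$, every $\rho$ satisfies
\begin{equation}\label{eq-two}
\int|R-r_n|\dd\rho\le
C\sigma_\rho\Bigl(\frac{\K(\rho,\pi)+\log\frac2\delta}{N}\Bigr)^{\gamma}
+\frac{C\bar\sigma}{N}\Bigl(\frac N\delta\Bigr)^{1/\kappa}
\bigl(D_{\phi_p-1}(\rho,\pi)+1\bigr)^{1/p}.
\end{equation}
The first term can be omitted when $\kappa<2$.

{\rm(ii)} Let the losses be nonnegative and $p=1+C/\log(2N)$. With probability at least
$1-\delta$, every $\rho$ satisfies
\begin{equation}\label{eq-one}
\int R\dd\rho\le\int r_n\dd\rho+C\sigma_\rho\left[
\Bigl(\frac{\K_p(\rho,\pi)+\log\frac2\delta}{N}\Bigr)^{\gamma}
+\Bigl(\frac1{N^a\delta}\Bigr)^{\frac1{a+1}}\right].
\end{equation}
\end{thm}

When $\kappa>2$, part (i) confines the product in~\eqref{eq-AG} to a term that is polynomially
smaller than $N^{-1/2}$. The order of the divergence in that term is set by the tails alone,
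so dependence does not raise it. Part (ii) treats the direction needed to certify a risk, and
there the product disappears. If ${\rm d}\rho/{\rm d}\pi$ is bounded by any fixed power of
$N$, then $\K_p(\rho,\pi)=O(\log N)$. At the excluded value $\kappa=2$, the theorem applies
with a slightly smaller $a$, at the cost of an arbitrarily small change in the exponents.
\medskip

Section~\ref{sec-div} evaluates the divergence, compares the two bounds, and shows that $\K$
cannot replace $\K_p$. Section~\ref{sec-dev} proves Theorem~\ref{main}.
Section~\ref{sec-oracle} gives the remaining lower bounds and an oracle inequality.

\section{The size of the divergence term}\label{sec-div}

\begin{prop}\label{prop-div}
$\K_p(\rho,\pi)$ is nondecreasing in $p$ and at least $\K(\rho,\pi)$. If
${\rm d}\rho/{\rm d}\pi\le B$, it is at most $B^{p-1}\log B$.
\end{prop}
\begin{proof}
With $g={\rm d}\rho/{\rm d}\pi$ and $t=p-1$, we have $\K_p=\int t^{-1}(g^t-1)\dd\rho$. The
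integrand is nondecreasing in $t$ and lies between $\log g$ and $g^t\log g$.
\end{proof}

Applying~\eqref{eq-one} to Dirac masses under the uniform prior gives the finite case.

\begin{coro}\label{coro-finite}
Let $\kappa\neq2$, ${\rm Card}(\Theta)=K\le N^d$, $\ell_i\ge0$ and $\sigma\equiv1$. With
probability at least $1-\delta$, all $\theta$ satisfy
$$
R(\theta)\le r_n(\theta)+C(a,s,d)\left[\Bigl(\frac{\log(2K/\delta)}N\Bigr)^\gamma
+(N^a\delta)^{-\frac1{a+1}}\right].
$$
\end{coro}

No choice of $q$ in~\eqref{eq-AG} yields this, and a better change of measure would not help.
In all the examples of this paper, $Z_i$ is the vector $(\ell_i(\theta))_\theta$ and $\pi$ is
uniform on $K$ points.

\begin{exm}\label{exm-barrier}\rm
Let $K=\lceil n^a\rceil$ and $\ell_i(\theta)=W$ for all $i,\theta$, where $W\in\{0,1\}$ and
$\P(W=0)=n^{-a}$. Then $T=1$ is admissible, and the penalty in Corollary~\ref{coro-finite} is
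$O((\log n/n)^\gamma)$ for fixed $\delta$. Since $\mathcal M_{q,n}\ge n^{-a}(1-n^{-a})^q$, the
penalty $(K\mathcal M_{q,n}/\delta)^{1/q}$ given by~\eqref{eq-AG} is at least $1-n^{-a}$ for
every $q$.

Now give each $\theta$ an independent copy of $W$. The law of $(\ell_i(\theta))_i$ is unchanged
for each $\theta$, but with probability at least $1-1/e$ some $\theta$ has $R-r_n=1-n^{-a}$.
So for $\delta\le1/2$, any deterministic penalty that is valid for arbitrary data and depends
on them only through these laws is at least $1-n^{-a}$ at some Dirac mass. This covers all
bounds based on moments of the form $\int\E[F(r_n,R)]\dd\pi$.
\end{exm}

We next show that the order of the divergence in~\eqref{eq-one} is the right one.

\begin{prop}\label{prop-order}
For all large $n$ there are $\{0,1\}$-valued losses with $T=1$ and
$\log K=(a+1)\log n\,\log_2n+O(\log n)$ such that, with probability at least $1-1/e$, some
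$\theta$ has $r_n(\theta)=0$ and $R(\theta)\ge1/2$. Consequently~\eqref{eq-one} is false for
$p\le1+1/(2(a+1)\log n)$, and also with $\K$ in place of $\K_p$, whatever the constant in
front of the bracket.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop-order}]
Let $b=(a+1)\log_2n$. Let $J$ be a random set, equal to any given interval of
$\{1,\dots,n\}$ of length $l\ge1$ with probability $\mu(l)=n^{-2a-2}l^{-b}$, and empty
otherwise. Then $w=\P(J\ne\emptyset)\le n^{-2a}\le1/2$. Cut $\{1,\dots,n\}$ at any point and
let $P(x,y)$ be the joint law of the two parts of $J$. By the Cauchy-Schwarz inequality, their
squared maximal correlation is at most
$$
\sum_{x,y}\frac{P(x,y)^2}{P(x)P(y)}-1 .
$$
The term $x=y=\emptyset$ is at most $1$. The terms with exactly one empty part add up to at
most $w/(1-w)$. There are at most $n^2$ other nonzero terms, each bounded by
$\mu(|x|+|y|)^2/(\mu(|x|)\mu(|y|))\le4^{-b}$. The maximal correlation is thus at most
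$\sqrt3\,n^{-a}$.

Take $K=\lceil1/\mu(n)\rceil$ independent copies $J_\theta$ and set
$\ell_i(\theta)=\one\{i\notin J_\theta\}$. The maximal correlation of independent pairs is the
largest of their maximal correlations \citep{Wit}, and $\alpha$ is at most a quarter of it.
Hence $\alpha(k)\le n^{-a}$ for all $k\ge1$. We have $R\ge1-w$, and with probability at least
$1-1/e$ some $J_\theta$ is the whole sample. Finally, for the stated $p$,
Proposition~\ref{prop-div} gives $\K_p\le K^{p-1}\log K=o(n)$ at Dirac masses, because
$2\log2>1$. The penalty in~\eqref{eq-one} with $\delta=1/2$ would then tend to zero.
\end{proof}

\begin{rmk}\label{rmk-pair}\rm
\citet{AG} bound $\mathcal M_{2,n}$ using coefficients between two single observations. These
are smaller than the usual coefficients $\alpha(k)$, and they do not suffice for
Theorem~\ref{main}. Index time by the nonzero vectors $i\in\mathbb F_2^k$, so that $n=2^k-1$.
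Draw $K=n+1$ independent uniform vectors $u_\theta$ and let
$\ell_i(\theta)=\langle u_\theta,i\rangle\in\{0,1\}$. The $Z_i$ are pairwise independent and
$R\equiv1/2$, yet some $\theta$ has $r_n(\theta)=0$ with probability at least $1-1/e$.
\end{rmk}

\section{Bounding the deviations}\label{sec-dev}

In this section $C$ and $c$ are positive constants that may change from line to line. They
depend only on $a$, $s$ and on the parameters fixed at the start of a statement. We write
$\|\cdot\|_q$ for the norm of $L^q(\pi)$.

Group the observations into consecutive blocks of length $T$, the last one possibly shorter,
and put
$$
\xi_j(\theta)=\frac1{2T\sigma(\theta)}\sum_{i\in\text{block }j}
\bigl(\E\ell_i(\theta)-\ell_i(\theta)\bigr),\qquad S_I=\sum_{j\in I}\xi_j,\qquad
S=\sum_j\xi_j .
$$
Then $R-r_n=2\sigma S/N$. We add zero terms until their number is a power of two. This number
lies in $[N,2N)$, so we may call it $N$ at the cost of changing constants. From now on an
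index refers to a block, and we use only the following properties.
\begin{equation}\label{eq-norm}
\begin{gathered}
\E\xi_i(\theta)=0,\qquad \E|\xi_i(\theta)|^s\le1,\\
\text{the data on the two sides of a gap of $k\ge1$ indices have }\alpha\le k^{-a}.
\end{gathered}
\end{equation}
The results of Sections~\ref{sec-single} and~\ref{sec-all} hold for any $\xi_i(\theta)$ that
are functions of the data at index $i$ and satisfy~\eqref{eq-norm}, and for any prior. For
nonnegative losses we also have $\xi_i\le1$.
\medskip

Two published covariance inequalities are needed. Let $U,V$ be measurable with respect to
$\sigma$-algebras with coefficient $\alpha$. If they are real, and $Q_U,Q_V$ are the upper
quantile functions of $|U|,|V|$, then \citep[Theorem~1.1]{Rio}
\begin{equation}\label{eq-rio}
|{\rm Cov}(U,V)|\le4\int_0^\alpha Q_U(u)Q_V(u)\dd u .
\end{equation}
If they take values in the unit ball of a separable Hilbert space, then
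\begin{equation}\label{eq-DP}
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le10\alpha .
\end{equation}
This is due to \citet{DP}, and follows from Grothendieck's inequality.

\subsection{A single predictor}\label{sec-single}

Here $\theta$ is fixed and omitted. Let $\psi(u)=\min(u^2,|u|)$.

\begin{lem}\label{lem-psi}
For every interval $I$ and $\lambda>0$, $\E\psi(\lambda S_I)\le C|I|\lambda^\nu$.
\end{lem}

\begin{proof}
The coefficient at lag $k\ge0$ is at most $C(1+k)^{-a}$, and $Q_{\xi_i}(u)\le u^{-1/s}$. If
$\kappa>2$, then $a(1-2/s)>1$ and~\eqref{eq-rio} gives $\E S_I^2\le C|I|$.

Let $\kappa<2$. For $\lambda\ge1$ use $\E|S_I|\le|I|$. For $\lambda<1$ put
$M=\lceil\lambda^{-s/(a+s)}\rceil$ and $H=M^{a/s}$, so that $\lambda MH\le C$ and
$M^{-a-1}\le\lambda^\kappa$. Let $\xi_i'$ be $\xi_i$ clipped to $[-H,H]$ and then centered. We
have $\E|\xi_i-\xi_i'|\le2H^{1-s}=2HM^{-a}$. Cut $I$ into pieces $I_j$ of length $M$, the last
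possibly shorter, and let $Y_j=\sum_{i\in I_j}\xi_i'$. By~\eqref{eq-rio} and $1/a+2/s>1$,
$$
\E Y_j^2\le C|I_j|\int_0^1\min(M,u^{-1/a})\min(H^2,u^{-2/s})\dd u\le C|I_j|H^2M^{1-a}.
$$
Let $P_j$ be the conditional expectation of $Y_j$ given the data up to the end of $I_{j-2}$,
with $P_1=P_2=0$. Then $\E|P_j|={\rm Cov}({\rm sign}\,P_j,Y_j)\le C|I_j|HM^{-a}$. The
variables $Y_j-P_j$ are orthogonal at lags two and more. So $S_I=U+V$, with
$U=\sum_j(Y_j-P_j)$ and
$$
\E U^2\le C|I|H^2M^{1-a},\qquad \E|V|\le C|I|HM^{-a}.
$$
Since $\psi(u+v)\le4u^2+2|v|$, we get $\E\psi(\lambda S_I)\le C|I|M^{-a-1}$.
\end{proof}

The next lemma is a one-sided relative of Rio's Fuk-Nagaev inequality. Its polynomial term
does not depend on the lower tail of the $\xi_i$.

\begin{lem}\label{lem-scalar}
There is $A_0=A_0(a,s)\ge1$ such that, if $\xi_i\le h$ for all $i$, $I$ is an interval of
length $m$, $L\ge1$ and $t\ge A_0m^{1/\nu}L^\gamma$, then
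$$
\P(S_I>t)\le2e^{-L}+Cm(hL/t)^{a+1}.
$$
\end{lem}

\begin{proof}
Put $\lambda=4L/t$. The claim is trivial if $\lambda h>1$. Otherwise cut $I$ into pieces of
length $b=\lfloor1/(\lambda h)\rfloor$, the last possibly shorter, and let $Y_1,\dots,Y_k$ be
the sums over the pieces of one parity. We have $\lambda Y_j\le1$, and
$e^u\le1+u+\psi(u)$ for $u\le1$. For $A_0$ large, Lemma~\ref{lem-psi} gives
$$
\sum_j\log\E e^{\lambda Y_j}\le Cm\lambda^\nu\le C(4/A_0)^\nu L\le L .
$$
The variables $W_j=e^{\lambda Y_j}/\E e^{\lambda Y_j}$ have mean one and lie in $[0,e]$. Let
$\Pi_j=W_1\cdots W_j$ and let $\zeta$ be the first $j$ with $\Pi_j>e^L$. By~\eqref{eq-rio},
$$
\E\Pi_{k\wedge\zeta}=1+\sum_{j=2}^k{\rm Cov}\bigl(\Pi_{j-1}\one\{\zeta\ge j\},W_j\bigr)
\le1+4e^{L+1}mb^{-a-1}.
$$
Thus $\P(\zeta\le k)\le e^{-L}+4e\,mb^{-a-1}$. Outside this event $\lambda\sum_jY_j\le2L$,
that is, $\sum_jY_j\le t/2$. Add the two parities and use $b\ge1/(2\lambda h)$.
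\end{proof}

Deviations up to a constant multiple of
$$
\tau_N=N^{1/\nu}(\log N)^\gamma=N\Bigl(\frac{\log N}N\Bigr)^\gamma
$$
can now be handled by the classical change of measure.

\begin{lem}\label{lem-KL}
Fix $c_1,A>0$. Suppose $N\ge2$, $\xi_i(\theta)\le h$ for all $i,\theta$, and
$N(h/\tau_N)^{a+1}\le N^{-c_1}$. With probability at least $1-\delta$, every $\rho$ satisfies
$$
\int\min\bigl\{N(S_+/N)^{1/\gamma},A\log N\bigr\}\dd\rho\le
C\bigl(\K(\rho,\pi)+\log(2/\delta)\bigr).
$$
\end{lem}

\begin{proof}
Call the integrand $F$. For $1\le L\le A\log N$, Lemma~\ref{lem-scalar} gives
$$
\P\bigl(F(\theta)>A_0^{1/\gamma}L\bigr)\le2e^{-L}+CN^{-c_1}(\log N)^{a+1}\le Ce^{-cL}.
$$
For $L>A\log N$ the probability is zero. Hence $\E e^{cF(\theta)}\le C$ for a smaller $c$,
and $\int e^{cF}\dd\pi\le C/\delta$ with probability at least $1-\delta$. Conclude with the
Donsker-Varadhan inequality $c\int F\dd\rho\le\K(\rho,\pi)+\log\int e^{cF}\dd\pi$.
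\end{proof}

\subsection{All predictors at once}\label{sec-all}

Example~\ref{exm-barrier} shows that larger deviations cannot be handled one predictor at a
time. We use two facts. A large sum comes either from a short stretch of data or from two
separated stretches. And the sets of predictors that are bad on two separated stretches overlap
little.

A \emph{cell} is a dyadic subinterval of $\{1,\dots,N\}$, and all lengths $m,m_0,M$ below are
powers of two. For a cell $I_0$ of length $M$, let $\mathcal P_m(I_0)$ be the set of pairs of
cells of length $m$ in $I_0$ that are separated by one or two such cells. It has at most
$2M/m$ elements. A nonnegative family indexed by cells is \emph{subadditive} if its value on a
cell is at most the sum of its values on the two halves. The first fact is a version, with
gaps, of an argument of \citet[Section~12]{Bil}.

\begin{lem}\label{lem-dyadic}
If $(x_I)$ is subadditive and $m_0\le M=|I_0|$, then
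$$
x_{I_0}\le2\max_{I\subset I_0,\,|I|=m_0}x_I
+2\sum_{m_0\le m\le M/4}\ \max_{(I,J)\in\mathcal P_m(I_0)}x_I\wedge x_J .
$$
\end{lem}

\begin{proof}
This is clear if $M\le2m_0$. Otherwise let $\mu_m$ be the last maximum. Among four consecutive
cells of length $m$, those with $x_I>\mu_m$ are contained in two adjacent cells. Keep these
two and discard the others. Start from the quarters of $I_0$, and repeat on the four halves of
the kept cells until two cells of length $m_0$ remain. These and the discarded cells partition
$I_0$, so subadditivity concludes.
\end{proof}

\begin{lem}\label{lem-overlap}
Let $u,v$ be random elements of the unit ball of $L^2(\pi)$, measurable with respect to
$\sigma$-algebras with coefficient $\alpha$. If $\P(u(\theta)\ne0)\le\omega$ and
$\P(v(\theta)\ne0)\le\omega$ for all $\theta$, then
$$
\E\langle u,v\rangle\le\omega\bigl(\E\|u\|_2^2\,\E\|v\|_2^2\bigr)^{1/2}+10\alpha .
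$$
\end{lem}

\begin{proof}
By the Cauchy-Schwarz inequality, $(\E u(\theta))^2\le\omega\,\E u(\theta)^2$. Hence
$\|\E u\|_2^2\le\omega\,\E\|u\|_2^2$, and likewise for $v$. Apply~\eqref{eq-DP}.
\end{proof}

We apply this lemma to powers $q/2$ of partial sums. The same powers appear in the proofs of
Rosenthal inequalities under maximal correlation \citep{Shao}. Here, normalizing or truncating
them in $L^2(\pi)$ lets the weaker coefficient $\alpha$ do the work. We first treat increments
that are bounded from above.

\begin{prop}\label{prop-upper}
Fix $c_1>0$. There are $C,c$ such that the following holds for $N\ge C$ and $q=c\log N$.
Suppose $\xi_i(\theta)\le h$ for all $i,\theta$, and let $\tau\ge\tau_N$ satisfy
$N(h/\tau)^{a+1}\le N^{-c_1}$. Then, with probability at least $1-\delta$,
$$
\Bigl\|\bigl(S-Ch(N/\delta)^{1/(a+1)}\bigr)_+\Bigr\|_q\le C\tau .
$$
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop-upper}]
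The family $X_I=(S_I)_+$ is subadditive, and $X_I\le h|I|$. Let
$\varepsilon=\min\{1/\nu,c_1/(2a+6)\}$ and $q=\varepsilon\log N/\log(1/\eta)$, where the
constant $\eta\in(0,1)$ is chosen below from $\varepsilon$ alone. Thus
$\eta^{-q}=N^\varepsilon$, and $q\ge2/\varepsilon$ for large $N$.
\medskip

\emph{Step 1: a bound with a loss in the probability.} We claim that for every cell $I_0$ of
length $M$ and every $z\ge M^{1/\nu}(\log N)^\gamma$,
\begin{equation}\label{eq-crude}
\P(\|X_{I_0}\|_q>Cz)\le N^{(a+3)\varepsilon}M(h/z)^{a+1}.
\end{equation}
If $zN^{-\varepsilon}<h$, the right-hand side exceeds one. If $zN^{-\varepsilon}\ge hM$, the
left-hand side is zero. Otherwise let $m_0\le M$ be the largest power of two with
$hm_0\le zN^{-\varepsilon}$. Put
$$
t_m=A_0(a+1)z(m/M)^\varepsilon,\qquad U_I=(X_I-t_{|I|})_+,\qquad
u_I=(U_I/\|U_I\|_q)^{q/2},
$$
with $u_I=0$ when $\|U_I\|_q=0$. For $|I|=m\le M$, Lemma~\ref{lem-scalar} with
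$L=(a+1)\log N$ gives
$$
\P(U_I(\theta)>0)\le Cm\,(hN^\varepsilon\log N/z)^{a+1}.
$$
The term $2e^{-L}=2N^{-a-1}$ has been absorbed, since the probability vanishes unless
$t_m<hN$. Consider the event that $\langle u_I,u_J\rangle>\eta^q$ for some $m\ge m_0$ and some
$(I,J)\in\mathcal P_m(I_0)$. By Lemma~\ref{lem-overlap} and Markov's inequality, its
probability is at most
$$
CN^\varepsilon M\Bigl[(\log N)^{a+2}(hN^\varepsilon/z)^{a+1}+m_0^{-a-1}\Bigr].
$$
For large $N$ this is at most the right-hand side of~\eqref{eq-crude}.

Outside this event, let $G(m)$ be the largest value of $\|X_I\|_q$ over the cells of length
$m$ in $I_0$. Since $(U_I\wedge U_J)^q\le(U_IU_J)^{q/2}$, each of the above pairs satisfies
$\|U_I\wedge U_J\|_q\le\eta G(m)$. Also $X_I\wedge X_J\le t_m+U_I\wedge U_J$. Apply
Lemma~\ref{lem-dyadic} for each $\theta$ and take norms. For $m_0\le M'\le M$, we find
$$
G(M')\le2zN^{-\varepsilon}+2\sum_{m_0\le m\le M'/4}
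\bigl[t_m+\eta(2M'/m)^{1/q}G(m)\bigr].
$$
Let $G^*=\max_{m_0\le m\le M}(M/m)^\varepsilon G(m)$. As $1/q\le\varepsilon/2$, the sums are
geometric and $G^*\le Cz+C_\varepsilon\eta G^*$, where $C_\varepsilon\ge1$ depends only on
$\varepsilon$. Taking $\eta=1/(2C_\varepsilon)$ proves~\eqref{eq-crude}.
\medskip

\emph{Step 2: removing the loss.} We square the probability repeatedly, in the spirit of
\citet{HJ}. Put $x=h(N/\delta)^{1/(a+1)}$ and
$$
V_I=\min\{v\ge0:\|(X_I-vx)_+\|_q\le v\tau\}.
$$
This real family is subadditive, $V_I$ depends only on the data in $I$, and
$V_I\le\min\{h|I|/x,\|X_I\|_q/\tau\}$. We must show that $V_{\{1,\dots,N\}}\le C$ with
probability at least $1-\delta$. If $\delta<N^{-a}$, this follows from $hN/x\le1$. So let
$\delta\ge N^{-a}$.

Say that $\mathcal H(w,A)$ holds if, for every cell $I$ and every $u\in(0,1]$,
$$
\P\Bigl(V_I>A\Bigl(\frac{|I|}{Nu}\Bigr)^{1/(a+1)}\Bigr)\le wu .
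$$
In~\eqref{eq-crude} we may take $z=\tau(M/(Nu))^{1/(a+1)}$, because $\nu<a+1$. This gives
$\mathcal H(N^{-c_1/2},C)$. We now show that, for $A\ge1$,
\begin{equation}\label{eq-square}
\mathcal H(w,A)\ \Longrightarrow\ \mathcal H\bigl(\max(w^2,\delta),CA\bigr).
\end{equation}
Fix $u$ and a cell $I_0$ of length $M$. Put $v=(M/(Nu))^{1/(a+1)}$ and let $m_0$ be the least
power of two with $m_0^{a+1}\ge8M/(\delta u)$. Cells of length at most $m_0$ have
$V_I\le hm_0/x\le Cv$, so we may assume $m_0\le M$. At length $m$, apply $\mathcal H(w,A)$
with $u_m=\frac u4(m/M)^{3/4}$. The corresponding level is at most
$v_m=4Av(m/M)^{1/(4a+4)}$. The probability that $V_I\wedge V_J>v_m$ for some $m\ge m_0$ and
some $(I,J)\in\mathcal P_m(I_0)$ is at most
$$
\sum_{m_0\le m\le M/4}\frac{2M}m\bigl(w^2u_m^2+m^{-a}\bigr)
\le\frac{w^2u}2+\frac{\delta u}2 .
$$
Otherwise Lemma~\ref{lem-dyadic} gives $V_{I_0}\le Cv+2\sum_mv_m\le CAv$. This
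proves~\eqref{eq-square}. Applying it $k$ times, with $2^kc_1/2\ge a$, we reach
$\mathcal H(\delta,C)$. It remains to take $I=\{1,\dots,N\}$ and $u=1$.
\end{proof}

The second proposition treats heavy upper tails.

\begin{prop}\label{prop-heavy}
Fix $r\in[1,s)$ and $C_0>0$. Put $x=(N/\delta)^{1/\kappa}$. Let $(X_I(\theta))$ be subadditive
for each $\theta$, with $X_I$ depending only on the data in $I$. Suppose that for all cells
$I$, all $\theta$ and all $t>0$,
$$
\E X_I(\theta)^s\le|I|^s,\qquad
\P(X_I(\theta)>t)\le C_0\,\delta\,\frac{|I|}N\Bigl(\frac xt\Bigr)^r .
$$
Then $\|X_{\{1,\dots,N\}}\|_s\le Cx$ with probability at least $1-\delta$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop-heavy}]
Let $A\ge1$ be a constant to be chosen; in this proof $C$ does not depend on $A$. Put
$\Lambda=A^2x$ and let $m_0$ be the least power of two with
$m_0\ge A(N/\delta)^{1/(a+1)}$. As $s/\kappa=(a+s)/(a+1)$,
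\begin{equation}\label{eq-m0}
Nm_0^{-a-1}\le\delta/A,\qquad Nm_0^{s-1}\le\delta(2Ax)^s .
\end{equation}
If $m_0>N$, then $N^s\le\delta(2Ax)^s$ and Markov's inequality concludes. So let $m_0\le N$.
Take $b=(1/s+1/r)/2$ and define
\begin{gather*}
t_m=Ax(m/N)^b,\qquad U_I=(X_I-t_{|I|})_+\one\{\|X_I\|_s\le\Lambda\},\\
\Phi^s=\max_{|I|\ge m_0}\frac N{|I|}\,\E\bigl(\|X_I\|_s\wedge\Lambda\bigr)^s<\infty .
\end{gather*}
For $|I|=m$ we have $\P(U_I(\theta)>0)\le\omega_m=C_0\delta A^{-1}(m/N)^{1-br}$. For a pair
$(I,J)$ in some $\mathcal P_m(I_0)$ with $m\ge m_0$, apply Lemma~\ref{lem-overlap} to
$(U_I/\Lambda)^{s/2}$ and $(U_J/\Lambda)^{s/2}$:
\begin{equation}\label{eq-pair}
\E\|U_I\wedge U_J\|_s^s\le\omega_m\frac mN\Phi^s+10m^{-a}\Lambda^s .
\end{equation}
For a cell $I_0$ of length $M\ge m_0$, set
$$
W_{I_0}=\Bigl(\sum_{I\subset I_0,\,|I|=m_0}\|X_I\|_s^s\Bigr)^{1/s}
+\sum_{m_0\le m\le M/4}\Bigl(\sum_{(I,J)\in\mathcal P_m(I_0)}\|U_I\wedge U_J\|_s^s\Bigr)^{1/s}.
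$$
We claim that
\begin{equation}\label{eq-stop}
\|X_{I_0}\|_s\wedge\Lambda\le2W_{I_0}+2\sum_{m\le M/4}t_m\le2W_{I_0}+CAx(M/N)^{1/s}.
\end{equation}
The second inequality uses $b>1/s$. If $\|X_I\|_s\le\Lambda$ for all cells $I\subset I_0$ of
length at least $m_0$, the first follows from Lemma~\ref{lem-dyadic}. Otherwise apply that
lemma to a shortest such cell with $\|X_I\|_s>\Lambda$. The indicators in the definition of
$U$ equal one on its proper subcells of length at least $m_0$, and the middle term
of~\eqref{eq-stop} increases with the cell. The claim follows.

Minkowski's inequality, \eqref{eq-m0}, \eqref{eq-pair} and $br<1$ give
\begin{equation}\label{eq-W}
(\E W_{I_0}^s)^{1/s}\le C(\delta M/N)^{1/s}\bigl[Ax+A^{-1/s}(\Phi+\Lambda)\bigr].
\end{equation}
Inserting this in~\eqref{eq-stop} yields $\Phi\le C[\Lambda/A+A^{-1/s}(\Phi+\Lambda)]$, so
$\Phi\le\Lambda$ for $A$ large. Now take $I_0=\{1,\dots,N\}$. By~\eqref{eq-stop}, \eqref{eq-W}
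and Markov's inequality, with probability at least $1-\delta$,
$$
\|X_{I_0}\|_s\wedge\Lambda\le C(A^{-1}+A^{-1/s})\Lambda .
$$
For $A$ large the right-hand side is less than $\Lambda$, and so $\|X_{I_0}\|_s\le A^2x$.
\end{proof}

\subsection{Back to aggregation distributions}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $g={\rm d}\rho/{\rm d}\pi$ exists. It suffices to reach probability
$1-5\delta$, since rescaling $\delta$ only changes $C$. We may also assume that $N$ exceeds
any given constant. Indeed, for bounded $N$, part (ii) follows from $R-r_n\le\sigma$. Part (i)
follows from H\"older's and Markov's inequalities, which give the bound
$2\bar\sigma\delta^{-1/s}\|g\|_p$, and from $\kappa<s$.
\medskip

\emph{Part} (i). Assume $\bar\sigma<\infty$. Put $x=(N/\delta)^{1/\kappa}$ and
${\rm d}\pi'=(\sigma/\bar\sigma)^s\dd\pi$. For any $H\ge0$, H\"older's inequality gives
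\begin{equation}\label{eq-holder}
\int\sigma H\dd\rho\le\bar\sigma\|H\|_{L^s(\pi')}\bigl(D_{\phi_p-1}(\rho,\pi)+1\bigr)^{1/p}.
\end{equation}
Thus any part of $|S|$ with $L^s(\pi')$-norm at most $Cx$ is covered by the second term
of~\eqref{eq-two}. We use Propositions~\ref{prop-upper} and~\ref{prop-heavy} with the prior
$\pi'$.

If $\kappa<2$, Lemma~\ref{lem-psi} gives
$\P(|S_I|>t)\le C|I|t^{-\kappa}=C\delta(|I|/N)(x/t)^\kappa$. Proposition~\ref{prop-heavy} with
$X_I=|S_I|$ and $r=\kappa$ concludes.

If $\kappa>2$, let $h=(N/\delta)^{a/(s(a+1))}$. Then $h(N/\delta)^{1/(a+1)}=x$ and
$Nh^{1-s}=\delta x$. Define
$$
2\xi_i'=\xi_i\one\{|\xi_i|\le h\}-\E\bigl[\xi_i\one\{|\xi_i|\le h\}\bigr],\qquad
X_I=\sum_{i\in I}|\xi_i|\one\{|\xi_i|>h\}.
$$
With $S'=\sum_i\xi_i'$ we have $|S|\le2|S'|+X_{\{1,\dots,N\}}+\delta x$. Since
$\E X_I(\theta)\le\delta x|I|/N$, Proposition~\ref{prop-heavy} with $r=1$ covers the middle
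term. The sequences $\pm\xi_i'$ satisfy~\eqref{eq-norm} and are bounded by $h$. For
$\tau=\max(\tau_N,x)$,
$$
N(h/\tau)^{a+1}=\delta(x/\tau)^{a+1}\le\delta(x/\tau)^\kappa=N\tau^{-\kappa}\le N^{1-\kappa/2}.
$$
By Proposition~\ref{prop-upper} for both signs, $Y=(|S'|-Cx)_+$ satisfies
$\|Y\|_{L^q(\pi')}\le C\tau$ with probability at least $1-2\delta$, where $q=c\log N\ge s$. If
$x\ge\tau_N$, we are done. Otherwise write
$$
|S'|\le Cx+Y\one\{Y>A\tau_N\}+\min(|S'|,A\tau_N).
$$
For a large constant $A$ and large $N$,
$$
\int Y^s\one\{Y>A\tau_N\}\dd\pi'\le(A\tau_N)^s(C/A)^{c\log N}\le1\le x^s,
$$
so~\eqref{eq-holder} covers the first two terms. For the third, apply Lemma~\ref{lem-KL} to
both signs with the original prior $\pi$. As $\nu=2$, the Cauchy-Schwarz inequality gives
$$
\int\sigma\min(|S'|,A\tau_N)\dd\rho\le
C\sigma_\rho\sqrt{N\bigl(\K(\rho,\pi)+\log(2/\delta)\bigr)} .
$$
Since $R-r_n=2\sigma S/N$, this proves~\eqref{eq-two}.
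\medskip

\emph{Part} (ii). Now Proposition~\ref{prop-upper} and Lemma~\ref{lem-KL} apply with the prior
$\pi$, $h=1$, $\tau=\tau_N$ and $c_1=(a+1)/\nu-1>0$. Put
$$
Y=\bigl(S-C(N/\delta)^{1/(a+1)}\bigr)_+,\qquad W=N(Y/N)^{1/\gamma}.
$$
By H\"older's inequality with exponents $\nu$ and $1/\gamma$,
\begin{equation}\label{eq-last}
\int(R-r_n)_+\dd\rho\le C\sigma_\rho\Bigl[(N^a\delta)^{-1/(a+1)}
+\Bigl(\frac1N\int W\dd\rho\Bigr)^\gamma\Bigr].
\end{equation}
With probability at least $1-\delta$, Proposition~\ref{prop-upper} gives
$\|W\|_{\gamma q}\le B=C\log N$. Let $t=1/(\gamma q-1)$ and $B'=BN^t$. For large $N$ we have
$0<t\le C/\log N$ and $B'\le C\log N$. Where $W>B'g^t$, we have
$Wg\le(B/N)(W/B)^{\gamma q}$. Elsewhere $W\le W\wedge B'+B'(g^t-1)_+$. Hence
$$
\int W\dd\rho\le\frac BN+\int W\wedge B'\dd\rho+B'\int(g^t-1)_+\dd\rho .
$$
Lemma~\ref{lem-KL} bounds the middle term, because $Y\le S_+$. As $g(1-g^t)_+\le t$, the last
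term is at most $B't(\K_{1+t}(\rho,\pi)+1)$, and $B't\le C$. By Proposition~\ref{prop-div},
$\int W\dd\rho\le C(\K_p(\rho,\pi)+\log(2/\delta))$ for all $p\ge1+t$. Insert this
in~\eqref{eq-last}.
\end{proof}

\section{Optimality and oracle inequalities}\label{sec-oracle}

Proposition~\ref{prop-order} settled the order of the divergence. We now turn to the rates.

\begin{prop}\label{prop-lower}
Let $m$ be any divisor of $n$ and put $u=nm^{-a-1}$. In each of the following cases there are
nonnegative losses, with $T=1$ and $\sigma\equiv1$, that have the stated property.
\begin{enumerate}
\item[\rm(a)] $u\ge4$ and $K=\lceil4^u\rceil$. The inequality $R-r_n\ge(u/n)^\gamma/8$ holds
at each given $\theta$ with probability at least $e^{-u}$, and at some $\theta$ with
probability at least $0.3$.
\item[\rm(b)] $u\le1/2$ and $K=1$. With probability at least $u/2$,
$R-r_n\ge\frac12(n^au)^{-1/(a+1)}$.
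\item[\rm(c)] $u\le1/2$ and $K$ is arbitrary. With probability at least $u/2$, some $\theta$
has $r_n-R\ge K^{1/s}(n/u)^{1/\kappa}/(2n)$.
\end{enumerate}
\end{prop}

At a Dirac mass, $\K=\log K$, and the divergence $\K_p$ of~\eqref{eq-one} has the same order
when $K$ is polynomial in $n$. So (a) matches the terms with exponent $\gamma$, both in the
divergence and, by keeping a single predictor, in $\log(2/\delta)$. Case (b) with
$\delta=u/4$ matches the last term of~\eqref{eq-one}. For $p=s/(s-1)$, a Dirac mass has
$(D_{\phi_p-1}+1)^{1/p}=K^{1/s}$, so (c) matches the last term of~\eqref{eq-two} jointly in
$n$, $\delta$ and $K$.

\begin{proof}[Proof of Proposition~\ref{prop-lower}]
Cut time into independent blocks of length $m$, on each of which the loss vector is constant.
A block is \emph{active} with probability $m^{-a}$, and inactive blocks carry a fixed
deterministic vector. The two sides of a cut share at most one block, and a $[0,1]$-valued
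function of that block has variance at most $m^{-a}$. Conditioning on this block shows that
$\alpha(k)\le m^{-a}$ for $k<m$, while $\alpha(k)=0$ for $k\ge m$. Thus $T=1$. The expected
number of active blocks is $u$. If $u\le1/2$, there is at least one with probability at least
$1-e^{-u}\ge u/2$.

For (b), let the loss be $0$ on active blocks and $1$ elsewhere. If a block is active, then
$R-r_n\ge m/n-m^{-a}\ge m/(2n)$, which is the stated value.

For (c), on each active block give the loss $(Km^a)^{1/s}$ to one uniformly drawn $\theta$.
All other losses are $0$. If a block is active, its predictor has
$r_n-R\ge(Km^a)^{1/s}m/(2n)$, and $m^{1+a/s}=(n/u)^{1/\kappa}$.

For (a) with $\kappa<2$, on each active block let the losses be $m^{a/s}$ times independent
fair bits, and let them be $0$ elsewhere. Then $R=\frac12(u/n)^\gamma$ and
$\P(r_n(\theta)=0)=(1-m^{-a}/2)^{n/m}\ge e^{-u}$. With probability at least $1/2$ there are at
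most $2u$ active blocks. Given such a set of blocks, the events $\{r_n(\theta)=0\}$ are
independent and have probability at least $4^{-u}$. So one of them occurs with overall
probability at least $(1-1/e)/2>0.3$.

For (a) with $\kappa\ge2$, let all the losses be independent fair bits. The standard binomial
estimate $\P(r_n\le1/2-t)\ge e^{-16nt^2}/15$ holds for $0\le t\le1/8$. At $t=\sqrt{u/n}/8$ it
gives at least $e^{-u}$. Independence across $\theta$ gives the second claim.
\end{proof}

We finish with the performance of the distribution that minimizes the bound.

\begin{thm}\label{thm-oracle}
In the setting of Theorem~\ref{main}{\rm(ii)}, let $\sigma$ be constant and let $\hat\rho_n$
minimize the right-hand side of~\eqref{eq-one} up to $\sigma/N$. There is $C'=C'(a,s)$ such
that, with probability at least $1-2\delta$,
$$
\int R\dd\hat\rho_n\le\inf_\rho\left\{\int R\dd\rho
+C'\sigma\Bigl(\frac{\K_p(\rho,\pi)+\log\frac2\delta}N\Bigr)^\gamma\right\}
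+\frac{C'\sigma}N\Bigl(\frac N\delta\Bigr)^{1/\kappa}.
$$
If moreover $\pi\{R\le\inf R+\sigma/N\}\ge N^{-d}$, the infimum is at most
$$
\inf_{\theta\in\Theta}R(\theta)+C(a,s,d)\,\sigma\Bigl(\frac{\log(2N/\delta)}N\Bigr)^\gamma .
$$
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-oracle}]
Fix a deterministic $\rho$. With probability at least $1-\delta$, $\int R\dd\hat\rho_n$ is at
most $\sigma/N$ plus the right-hand side of~\eqref{eq-one} at $\rho$. The averaged losses
$\int\ell_i\dd\rho$ have $s$-th moment at most $\sigma^s$. Apply Theorem~\ref{main}(i) to
them, on a one-point parameter space. With probability at least $1-\delta$,
$$
\int(r_n-R)\dd\rho\le C\sigma\Bigl[\Bigl(\frac{\log(2/\delta)}N\Bigr)^\gamma
+\frac1N\Bigl(\frac N\delta\Bigr)^{1/\kappa}\Bigr].
$$
The last term absorbs both $1/N$ and $(N^a\delta)^{-1/(a+1)}$, since $\kappa<a+1$. Choosing
$\rho$ within $\sigma/N$ of the infimum proves the first claim. For the second, let $\rho$ be
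$\pi$ conditioned on $\{R\le\inf R+\sigma/N\}$ and use Proposition~\ref{prop-div} with
$B=N^d$.
\end{proof}

Under a prior mass condition of dimension $d$, the oracle inequality of \citet{AG} has the
remainder $(\mathcal M_{q,n}/\delta)^{1/(q+d)}$. For their time series, where $q=2$, this is
$(n\delta)^{-1/(2+d)}$. When $\kappa>2$ and $T$ is bounded, Theorem~\ref{thm-oracle} gives
$\sqrt{\log(n)/n}$ for every $d$, uniformly over $\delta\ge n^{1-\kappa/2}$. Their
autoregression on $[-1,1]^2$ with finite sixth moments corresponds to $s=3$. If
$\alpha(k)=O(k^{-a})$ with $a>3$, their rate $n^{-1/4}$ becomes $\sqrt{\log(n)/n}$.

\section{Discussion and perspectives}

The gain over~\eqref{eq-AG} comes from the fact that mixing constrains the losses of all
predictors jointly, whereas $\mathcal M_{q,n}$ sees them one at a time.
Example~\ref{exm-barrier} and Remark~\ref{rmk-pair} show that neither marginal moments nor
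pairwise coefficients could give this gain.

Our optimality statements are worst-case ones, for given $a$ and $s$, and hold up to constants
that we have not computed. For a particular distribution~\eqref{eq-AG} may still be smaller,
and a union bound allows one to use the better of the two. For independent data, the one-sided
bounds cited in the introduction already involve $\K$ itself and remain preferable
to~\eqref{eq-one}. We leave open the exact logarithmic factors at $\kappa=2$, and the
construction of a version that does not require upper bounds on $T$ and $\sigma$.

\end{document}
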